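# Scrambling and traps in the training landscape of quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garcia, Bu and Jaffe expressed the error of a quantum neural network with a maximally mixed ancilla through out-of-time-ordered correlators (OTOCs), and found that maximal scrambling flattens the training landscape. We ask whether this landscape, taken over the full unitary group, has traps. For a network on $N$ qubits with $N_A$ data qubits and $N_C$ measured qubits, we prove that no maximally scrambling target has a trap once $N\ge\frac32(N_A+N_C)+5$. In particular, every local minimum of the OTOC is then global. Every point with nonzero error has a direction of negative curvature, with a bound independent of $N$. When $N_A$ or $N_C$ is bounded, our width is optimal for this curvature bound up to an additive constant. Width alone does not remove traps: we construct a six-qubit target with a trap that survives the addition of any number of ancilla qubits.

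## 1 Introduction

Scrambling is closely tied to the training of quantum neural networks (QNNs) [1, 2]. Scrambling targets give rise to barren plateaus, on which gradients are exponentially small [3–5]. Garcia, Bu and Jaffe [1] wrote the true error of a QNN in terms of the out-of-time-ordered correlator (OTOC). They related its gradient to that of the OTOC and observed numerically that the OTOC landscape of a maximally scrambling network is flat.

Small gradients do not tell us where descent ends. This leaves a natural question: *does the landscape of Ref. [1] have traps, that is, local minima which are not global, and what effect does scrambling have on them?*

We study this question for a fully expressive network, so that any trap comes from the learning problem itself. The network can always reproduce the target, and a trap is therefore a local minimum with positive error.

Our main result, Theorem 1, shows that a sufficiently scrambling target has no traps in a sufficiently wide network. For targets whose OTOC is at most the Haar value, the network needs only one and a half times as many qubits as the data and readout registers together, plus five. The regime that Ref. [1] identifies as flat is then free of traps. Theorem 2 shows that the factor $3/2$ cannot be lowered in the underlying curvature bound. Theorem 3 shows that an assumption on the target is necessary, because one fixed target has a trap at every width.

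### 1.1 Background on traps

Shallow variational circuits can have many poor local minima [6], which additional parameters can remove [7]. On the full unitary group, transition probabilities have no traps [8]. With a sufficiently large *pure* ancilla, there are no traps for expectation values [9] or, more generally, for convex functions of the implemented channel [10]. In that setting the network reaches the entire convex set of channels.

The ancilla of Ref. [1] is maximally mixed. The reachable channels then need not form a convex set [11], and some unital channels are unreachable at every ancilla size [12]. The results for pure ancillas do not apply. Bipartite landscapes with a unitary target on one subsystem were treated in Ref. [13].

Ge, Cheng, Zhang and Wu [14] recently showed that a sum of several expectation values can have traps on the full unitary group. Their traps arise from cyclic exchanges, as in the gradient flow for the assignment problem [15]. Our trap has a similar origin, but it occurs for a squared error with an exactly learnable target, and at every ancilla size.

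The averaged OTOC measures operator entanglement [16, 17]. Ref. [18] gives an iteration that increases operator entanglement, and Ref. [19] finds stationary points of the related entangling power. We know of no earlier theorem excluding traps for the subsystem-averaged OTOC or for the error of Ref. [1].

Our proof uses three established ideas. We average a second variation over a family of test directions, following Lawson and Simons [20]. We compare the index of a Hessian with the number of constraints, as in geometric control [21]. We also use an extreme-point rank count of the kind found in Ref. [22]. The new ingredient is a family of test directions adapted to the target.

## 2 Preliminaries

We use the model of Ref. [1]. A unitary $U$ on $N$ qubits maps input registers $A,B$ to output registers $C,D$. Register $A$ has $N_A$ qubits and dimension $d_A=2^{N_A}$, and similarly for the others. The data is a Haar random pure state on $A$, register $B$ is maximally mixed, and $C$ is measured. We abbreviate

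$$n=2^N,\qquad q=\sqrt{d_Ad_C},\qquad m=\frac{n}{q^2}=\frac{d_D}{d_A}.$$

The normalized trace is $\langle\cdot\rangle$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm HS}$. For real matrices, $Y\cdot Y'$ and $|Y|$ denote the Frobenius inner product and norm.

The true error $L$ is the squared difference between the Pauli expectation values on $C$ produced by $U$ and by a target $U_S$, averaged over Pauli strings and data. Proposition 1 of Ref. [1] states that

$$L=\frac{d_A^2}{(d_A+1)d_C^2}\Big[\overline{\rm OTOC}(U)+\overline{\rm OTOC}(U_S)-2\,{\rm OP}(U,U_S)\Big].$$

Here ${\rm OP}(U,U_S)$ is the average of $\langle UO_AU^\dagger O_DU_SO_AU_S^\dagger O_D\rangle$ over Pauli strings on $A$ and $D$, and $\overline{\rm OTOC}(U)={\rm OP}(U,U)$.

Throughout, $P$ and $Q$ range over the *non-identity* Pauli strings on $A$ and $C$. Put $P_U=UPU^\dagger$ and define the real matrices

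$$X(U)_{PQ}=\langle P_UQ\rangle,\qquad X_S=X(U_S).$$

Averaging conjugation by $O_D$ projects onto the operators supported on $C$. Hence $d_A^2\,{\rm OP}(U,U_S)=1+X(U)\cdot X_S$, and

$$\overline{\rm OTOC}(U)=\frac{1+|X(U)|^2}{d_A^2},\qquad \ell(U):=(d_A+1)d_C^2\,L=|X(U)-X_S|^2. \tag{1}$$

We work with the rescaled error $\ell$. The Haar average of the OTOC, given in Corollary 1 of Ref. [1], satisfies

$$d_A^2\,\overline{\rm OTOC}_{\rm scram}-1=\frac{(d_A^2-1)(d_C^2-1)}{n^2-1}\le\frac1{m^2}\qquad(m\ge1). \tag{2}$$

We call a unitary *maximally scrambling* if its OTOC is at most this average.

For a real matrix $Y$ of the same shape as $X$, let $\widehat Y=\sum_{P,Q}Y_{PQ}\,P^T\otimes Q$. The marginal on $AC$ of the Choi state $|U\rangle$ is $\rho_{AC}(U)=(I+\widehat X(U))/q^2$. We measure the correlation that the target leaves between $A$ and $C$ by

$$\epsilon_S=\|d_Ad_C\,\rho_{AC}(U_S)-I\|=\|\widehat X_S\|\le q\sqrt{d_A^2\,\overline{\rm OTOC}(U_S)-1}. \tag{3}$$

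We also set $\gamma=1-2\epsilon_S-\epsilon_S^2$, which is positive exactly when $\epsilon_S<\sqrt2-1$.

## 3 Main results

We begin with the curvature of the error. Fix $U$ and write $X=X(U)$ and $M=X-X_S$. On the $n\times n$ matrices, with inner product $\langle Z^\dagger Z'\rangle$, define the self-adjoint maps

$$\mathcal L_Y(Z)=\sum_{P,Q}Y_{PQ}\,P_UZQ,\qquad \mathcal R_Y(Z)=\sum_{P,Q}Y_{PQ}\,QZP_U,$$

$$\mathcal T(Z)=KZ+ZK-\mathcal L_M(Z)-\mathcal R_M(Z),\qquad K=\frac12\sum_{P,Q}M_{PQ}\{P_U,Q\}.$$

We write $\operatorname{tr}$ for the normalized trace of such maps. Dots denote derivatives at $t=0$ along $e^{itH}U$, with $H$ Hermitian.

**Proposition 1.** *The curvature of the error is*

$$\tfrac12\ddot\ell=|\dot X|^2-\langle H\,\mathcal T(H)\rangle. \tag{4}$$

*For every real matrix $Y$,*

$$\operatorname{tr}\big[\mathcal T(\mathrm{id}+\mathcal L_Y)\big]=M\cdot\big(2X-Y-XY^TX\big). \tag{5}$$

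*Suppose $\epsilon_S<\sqrt2-1$. For every real matrix $J$ with $\|\widehat J\|\le1$, there is a self-adjoint map $\Gamma$ with $0\le\Gamma\le2$ and $\operatorname{tr}\Gamma=1$ such that*

$$\operatorname{tr}(\mathcal T\Gamma)\ge\gamma\,\big(M\cdot J+|M|^2\big). \tag{6}$$

The proof is in Appendix A. An isotropic average over $H$ corresponds to $Y=0$. It gives $\operatorname{tr}\mathcal T=2d_A^2[\overline{\rm OTOC}(U)-{\rm OP}(U,U_S)]$, which has no definite sign. The covariance $\Gamma$ biases the average so that the sign is the same at every $U$.

### 3.1 Error bounds at local minima

Our first application places no condition on the width.

**Proposition 2.** *If $\epsilon_S<\sqrt2-1$, every local minimum $U$ of $L$ satisfies*

$$\|\rho_{AC}(U)-\rho_{AC}(U_S)\|_1\le\frac{32}{\gamma\,m^2}. \tag{7}$$

*There are universal constants $m_0,c_0>0$ such that, for $m\ge m_0$, a Haar random target has $\epsilon_S\le5/32$ with probability at least $1-e^{-c_0d_Bd_D}$.*

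We prove this in Appendix B. There we also show that the same distance between two independent Haar random unitaries has root mean square of order $1/m$. When $d_D\gg d_A$, every local minimum is thus quadratically more accurate than a random network.

### 3.2 Absence of traps

A moderately larger width removes the residual error in (7) entirely.

**Theorem 1.** *Let $\epsilon_S<\sqrt2-1$, put $w=20q/\gamma$, and suppose $m\ge w$. For every $U$ with $\ell(U)>0$ there is a Hermitian $H$ with $\|H\|=1$ such that*

$$\dot X=0,\qquad \ddot\ell\le-2w^{-3}\sqrt{\ell(U)}. \tag{8}$$

*In particular, every local minimum of $L$ has $L=0$.*

The proof is in Appendix C. The point $U$ need not be critical, and the bound does not deteriorate as $N$ grows. The hypothesis on the target can be checked from its OTOC alone.

**Corollary 1.** *Let $N\ge\frac32(N_A+N_C)+5$. Then $L$ has no traps for any maximally scrambling target. The same holds whenever*

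$$\overline{\rm OTOC}(U_S)-d_A^{-2}\le25\,\big(\overline{\rm OTOC}_{\rm scram}-d_A^{-2}\big).$$

*Moreover, every local minimum of $\overline{\rm OTOC}$ has the globally minimal value $d_A^{-2}$.*

Indeed, the width condition says that $m\ge32q$. Equations (2) and (3) give $\epsilon_S\le5/32$, so $\gamma\ge5/8$ and $w\le32q$. For the last statement, let $U_S$ be a permutation of qubits that sends $A$ into $D$. Then $X_S=0$ and $\ell=d_A^2\,\overline{\rm OTOC}-1$.

Following the directions of Theorem 1 leads to an exact solution at a geometric rate.

**Corollary 2.** *Under the hypotheses of Theorem 1, every $U_0$ starts a convergent sequence $U_k\to U_\infty$ with*

$$\ell(U_k)\le\big(1-\tfrac12w^{-8}\big)^k\ell(U_0),\qquad \|U_\infty-U_0\|\le2w^6\,\ell(U_0)^{1/4}. \tag{9}$$

We prove this in Appendix D. The exponent $1/4$ is optimal; see Appendix E.

These statements concern the full unitary group. For a circuit $U(\boldsymbol\theta)$, they exclude traps at every parameter value where the Jacobian of $U(\boldsymbol\theta)$ has full rank modulo the global phase.

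### 3.3 Optimality of the width

The network has $n^2$ real parameters and must match fewer than $q^4$ numbers. This suggests that $N=N_A+N_C+O(1)$ might suffice in Theorem 1. The next theorem shows that it does not.

**Theorem 2.** *Suppose*

$$N_A+N_C\le N<N_A+N_C+\tfrac12\max(N_A,N_C).$$

*For all $\kappa,\epsilon>0$ there are $U$ and $U_S$, with $\epsilon_S<\epsilon$, such that every $U'$ with $\ell(U')=0$ satisfies $\|U'-U\|>\kappa\,\ell(U)^{1/4}$.*

The proof is in Appendix E. Corollary 2 uses only (8) with some $w\ge20q$. Hence, in this range, no value of $w$ makes (8) hold for all targets with small $\epsilon_S$. For $N<N_A+N_C$, the state $\rho_{AC}$ is singular and $\epsilon_S\ge1$.

The necessary and sufficient widths differ by $\frac12\min(N_A,N_C)+5$ qubits. For one data qubit, the threshold for the curvature bound is therefore $\frac32N_C+O(1)$.

## 4 Traps at every width

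Without the scrambling hypothesis, no width is sufficient.

**Theorem 3.** *For $N=6$, $N_A=1$ and $N_C=3$, there is a target $U_S$ with $\epsilon_S<1$ and a local minimum $U_0$ with $\ell(U_0)>0$. Every continuous path from $U_0$ to a smaller error passes through a larger error.*

*After idle wires are added to both unitaries, the same holds whenever $N_A\ge1$, $N_C\ge3$ and $N\ge N_A+N_C+2$. The values of $\epsilon_S$ and $\ell(U_0)$ do not change.*

We prove this in Appendix F. Both unitaries measure the data qubit and record one of eight outcomes, which we place at the vertices of a tall twisted square prism. The ancilla selects a chord joining an upper vertex to a lower vertex, together with a measurement axis. The chords form a cycle of length eight, made of two perfect matchings.

The trap uses the two matchings with equal weight, while the target uses weights $5/8$ and $3/8$. Exchanging one matching for the other involves four chords at once. The Hessian couples the chords only in pairs, and every pair is stable.

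This trap is inherited by every continuous circuit ansatz that can express $U_0$ and $U_S$, however many parameters it has.

## 5 Discussion

Scrambling has two effects on the landscape of Ref. [1]. It makes typical gradients small, and in a wide network it rules out traps. Our descent directions are general $N$-qubit Hamiltonians. The results therefore give no efficient training algorithm and are consistent with the barren plateau theorems [3–5].

Two thresholds remain undetermined. First, let $\epsilon_*$ be the largest constant such that $\epsilon_S<\epsilon_*$ excludes traps at all sufficiently large widths. Theorems 1 and 3 give $\sqrt2-1\le\epsilon_*<1$. Second, Theorem 2 limits the curvature bound but does not produce a trap. We do not know whether scrambling targets have traps below the width of Corollary 1. This includes the balanced case $N_A=N_D$ simulated in Ref. [1].

## A Proof of Proposition 1

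### A.1 Properties of the norms

We use the following facts:

$$\|Y\|\le|Y|\le\|\widehat Y\|\le q|Y|,\qquad \|X(U)\|\le1, \tag{10}$$

$$\big\|\widehat{Y_1Y_2^TY_3}\big\|\le\|\widehat Y_1\|\,\|\widehat Y_2\|\,\|\widehat Y_3\|. \tag{11}$$

The first chain follows from $|Y|^2=\langle\widehat Y^2\rangle$, since $\widehat Y$ has size $q^2$. The bound on $X(U)$ holds because it is the matrix of inner products between two orthonormal families.

For (11), define linear maps by $\Phi_Y(P)=\sum_QY_{PQ}Q$, $\Phi_Y(I)=0$ and $\Delta(O)=\langle O\rangle I$. By Choi's theorem, $\|\widehat Y\|\le a$ if and only if both maps $a\Delta\pm\Phi_Y$ are completely positive. The adjoint of $\Phi_Y$ for the normalized traces is $\Phi_{Y^T}$. Composing any $\Phi_Y$ with $\Delta$, in either order, gives zero. With $a_i=\|\widehat Y_i\|$, it follows that

$$(a_3\Delta\pm\Phi_{Y_3})(a_2\Delta+\Phi_{Y_2^T})(a_1\Delta+\Phi_{Y_1})=a_1a_2a_3\,\Delta\pm\Phi_{Y_1Y_2^TY_3}$$

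is completely positive. This proves (11).

Finally, for operators $O$ on $A$ and $O'$ on $C$, the assignment

$$O^T\otimes O'\longmapsto\big(Z\mapsto O'ZUOU^\dagger\big) \tag{12}$$

extends to a unital $*$-representation. Thus $\mathcal R_Y$ is unitarily equivalent to $\widehat Y\otimes I$. The map $\mathcal L_Y$ has the same spectrum, with multiplicities, because $\mathcal L_Y(Z)=\mathcal R_Y(Z^\dagger)^\dagger$.

### A.2 Computing the curvature

Differentiation gives

$$\dot X_{PQ}=\langle H\,i[P_U,Q]\rangle,\qquad \ddot X_{PQ}=2\langle HP_UHQ\rangle-\langle H^2\{P_U,Q\}\rangle. \tag{13}$$

Hence $M\cdot\ddot X=-\langle H\,\mathcal T(H)\rangle$, which proves (4).

The map $Z\mapsto OZO'$ has normalized trace $\langle O\rangle\langle O'\rangle$. Since $P_U$ and $Q$ are traceless, $\operatorname{tr}\mathcal T=2\langle K\rangle=2M\cdot X$, and the terms containing $K$ contribute nothing to $\operatorname{tr}(\mathcal T\mathcal L_Y)$. The remaining traces are

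$$\operatorname{tr}(\mathcal L_M\mathcal L_Y)=M\cdot Y,$$

$$\operatorname{tr}(\mathcal R_M\mathcal L_Y)=\sum_{P,Q,P',Q'}M_{PQ}Y_{P'Q'}\langle QP'_U\rangle\langle Q'P_U\rangle=M\cdot(XY^TX).$$

This proves (5).

### A.3 Choosing the test directions

By (11), the linear map $Y\mapsto X_SY^TX_S$ has norm at most $\epsilon_S^2$ with respect to $\|\widehat Y\|$. The equation

$$Y+X_SY^TX_S=2X_S-\gamma J$$

therefore has a solution with

$$\|\widehat Y\|\le\frac{2\epsilon_S+\gamma}{1-\epsilon_S^2}=1.$$

Set $\Gamma=\mathrm{id}+\mathcal L_Y$. Then $0\le\Gamma\le2$ and $\operatorname{tr}\Gamma=1$. Substituting $X=X_S+M$ gives

$$2X-Y-XY^TX=\gamma J+2M-XY^TM-MY^TX_S.$$

By (10), $|XY^TM|\le|M|$ and $|MY^TX_S|\le\epsilon_S|M|$. Equation (5) now yields

$$\operatorname{tr}(\mathcal T\Gamma)\ge\gamma\,M\cdot J+(1-\epsilon_S)|M|^2.$$

Since $1-\epsilon_S\ge\gamma$, this proves (6). ∎

## B Proof of Proposition 2

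### B.1 Local minima

By (13), $|\dot X|^2=\langle H\,\mathcal G(H)\rangle$, where $\mathcal G$ is the sum of the positive rank-one maps associated with the vectors $i[P_U,Q]$. There are fewer than $q^4$ such vectors, each of norm at most $2$. Thus $\operatorname{tr}\mathcal G\le4/m^2$.

At a local minimum, (4) gives $\mathcal T\le\mathcal G$ on Hermitian matrices. Both maps commute with $Z\mapsto Z^\dagger$, so the inequality holds on all matrices. By (6),

$$\gamma\,M\cdot J\le\operatorname{tr}(\mathcal G\Gamma)\le8/m^2\qquad\text{whenever }\|\widehat J\|\le1.$$

The orthogonal projection onto the span of the $P^T\otimes Q$ is $(\mathrm{id}-\Delta)\otimes(\mathrm{id}-\Delta)$. It increases the operator norm by a factor of at most $4$. Let $4\widehat J$ be the projection of $\operatorname{sgn}\widehat M$. Then $\|\widehat J\|\le1$ and $4M\cdot J=\|\widehat M\|_1/q^2$, which is the left side of (7).

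### B.2 Haar random targets

We use the following concentration bound [23]. If $F$ is $\Lambda$-Lipschitz on $\mathrm U(n)$ in the Hilbert–Schmidt norm, then under Haar measure

$$\Pr(|F-\mathbb EF|\ge t)\le2e^{-cnt^2/\Lambda^2},$$

with $c>0$ universal. For a unit vector $\phi$ on $AC$, take

$$F(U)=\langle\phi|I+\widehat X(U)|\phi\rangle^{1/2}=q\,\big\|(\langle\phi|\otimes I)|U\rangle\big\|.$$

Here $\Lambda=m^{-1/2}$ and $\mathbb EF^2=1$. Hence $0\le1-\mathbb EF\le\operatorname{Var}F=O(1/nm)$.

The unit sphere has a $1/4$-net with at most $9^{2q^2}$ points, and $\|\widehat X\|$ is at most twice the maximum of $|F^2-1|$ on this net. Since $nm=m^2q^2=d_Bd_D$, a union bound gives universal constants $c_1,c_2>0$ such that

$$\Pr\big(\|\widehat X\|>2t(2+t)\big)\le e^{-c_1m^2q^2t^2}\qquad(t\ge c_2/m). \tag{14}$$

Taking $t=1/30$ completes the proof. ∎

Now let $U$ and $U_S$ be independent and Haar random, with $m\ge1$. Equation (2) shows that $\mathbb E|M|^2=\Theta(m^{-2})$, and (14) gives $\mathbb E\|\widehat M\|^2=O(m^{-2})$. The trace distance in (7) lies between $|M|^2/\|\widehat M\|$ and $|M|$. By Cauchy–Schwarz, its root mean square is $\Theta(1/m)$.

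## C Proof of Theorem 1

Put $x=|M|>0$ and $\mu=\|\widehat M\|\le qx$. Applying (6) with $J=M/\mu$ gives

$$\operatorname{tr}(\mathcal T\Gamma)\ge\frac{\gamma x^2(1+\mu)}{\mu}\ge s,\qquad s:=\frac{\gamma x(1+\mu)}{q}. \tag{15}$$

### C.1 Counting unstable directions

The matrix $K$ is the Hermitian part of $\mathcal R_M(I)$. In the representation (12), the unit vector $I$ induces the state $\rho_{AC}(U)$. Therefore

$$\langle K^2\rangle\le\langle\mathcal R_M(I)^\dagger\mathcal R_M(I)\rangle=\langle(I+\widehat X)\widehat M^2\rangle\le(1+\epsilon_S+\mu)x^2.$$

Also $\operatorname{tr}\mathcal L_M^2=\operatorname{tr}\mathcal R_M^2=x^2$. The triangle inequality gives

$$(\operatorname{tr}\mathcal T^2)^{1/2}\le2x\big(1+\sqrt{1+\epsilon_S+\mu}\big)\le x(4+\epsilon_S+\mu)\le\tfrac92x(1+\mu).$$

Let $\Pi$ be the spectral projection of $\mathcal T$ onto eigenvalues greater than $s/2$, and let $\delta=\operatorname{tr}\Pi$. We have $\mathcal T\le s/2+\Pi\mathcal T$ and $\Pi\mathcal T\ge0$. By (15) and Cauchy–Schwarz,

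$$s\le\frac s2+2\operatorname{tr}(\Pi\mathcal T)\le\frac s2+9\sqrt\delta\,x(1+\mu).$$

It follows that $\sqrt\delta\ge\gamma/(18q)$.

Since $\mathcal T$ commutes with taking adjoints, the Hermitian matrices in the range of $\Pi$ form a real space of dimension $\delta n^2$. The condition $\dot X=0$ imposes fewer than $q^4=n^2/m^2$ real linear equations on $H$. It therefore leaves a subspace $\mathcal V$ with

$$\frac{\dim\mathcal V}{n^2}\ge\frac{\gamma^2}{q^2}\Big(\frac1{324}-\frac1{400}\Big)\ge\frac{\gamma^2}{2000\,q^2}.$$

### C.2 Choosing a bounded Hamiltonian

Let $H$ be an extreme point of $\{H\in\mathcal V:\|H\|\le1\}$. Suppose that $k$ of its eigenvalues lie in $(-1,1)$. No nonzero element of $\mathcal V$ is supported on the corresponding spectral subspace, since a small multiple of it could be both added to and subtracted from $H$. Thus $k^2+\dim\mathcal V\le n^2$.

In particular $k<n$, so $\|H\|=1$, and

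$$\langle H^2\rangle\ge1-\frac kn\ge\frac{\dim\mathcal V}{2n^2}\ge\frac{\gamma^2}{4000\,q^2}.$$

Consequently,

$$\langle H\,\mathcal T(H)\rangle\ge\frac s2\langle H^2\rangle\ge\frac{\gamma^3x}{8000\,q^3}=w^{-3}x.$$

Together with $\dot X=0$ and (4), this proves (8). ∎

## D Proof of Corollary 2

Take $H$ as in (8) and put $X(t)=X(e^{itH}U)$. A $j$-fold commutator of $H$ with $P_U$ has norm at most $2^j$. Bessel's inequality in $Q$ gives $|X^{(j)}(t)|\le2^jd_A$. Exchanging the roles of $P$ and $Q$ gives the same bound with $d_C$. Hence $|X^{(j)}(t)|\le2^jq$ for all $j\ge0$. In particular, $x=\sqrt{\ell(U)}\le2q$.

Since $\dot X=0$, Taylor's theorem yields

$$|X(\pm t)-X|\le2qt^2,\qquad \Big|\frac{X(t)+X(-t)}2-X-\frac{t^2}2\ddot X\Big|\le\frac23qt^4.$$

By (8), $M\cdot\ddot X\le-w^{-3}x$. Expanding the square in (1) and using $w\ge20q$, we obtain

$$\frac{\ell(e^{itH}U)+\ell(e^{-itH}U)}2\le x^2-w^{-3}xt^2+\frac43qxt^4+4q^2t^4\le x^2-w^{-3}xt^2+\frac{w^2}2t^4.$$

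Choose $t^2=w^{-5}x$. One of the two signs gives an error of at most $(1-\frac12w^{-8})\ell(U)$. This step moves $U$ by at most $w^{-5/2}\ell(U)^{1/4}$.

Iterate, keeping the sequence constant if the error reaches zero. The total distance travelled is at most

$$\frac{w^{-5/2}\,\ell(U_0)^{1/4}}{1-(1-\frac12w^{-8})^{1/4}}\le8w^{11/2}\ell(U_0)^{1/4}\le2w^6\ell(U_0)^{1/4}.$$

The sequence therefore converges and satisfies (9). ∎

## E Proof of Theorem 2

Replacing all unitaries by their adjoints transposes $X$ and exchanges $A$ with $C$. We may therefore assume $N_C\ge N_A$. The hypothesis then says that $m$ is a positive integer with $m^2<d_C$. Constants in this appendix may depend on the dimensions.

By a permutation of qubits, identify both the input and the output with $A\otimes C\otimes E$, where $\dim E=m$, $B=CE$ and $D=AE$. Let $e=|0\rangle\langle0|_A$, $f=|0\rangle\langle0|_C$ and $\bar f=I-f$. Expanding $e$ and $f$ in Pauli strings shows that

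$$F(U)=\langle UeU^\dagger f\rangle-q^{-2}$$

is a linear function of $X(U)$.

### E.1 The targets

Let $U_\theta$ be generated on $AC$ by $|00\rangle\langle11|+|11\rangle\langle00|$ for time $\theta$. At $U=I$ we have $X=0$, and (13) gives $\dot X=0$ in every direction. Hence

$$|X(U_\theta)|=O(\theta^2),\qquad F(U_\theta)=-q^{-2}\sin^2\theta. \tag{16}$$

We take $U_S=U_\theta$, so that $\epsilon_S\to0$ as $\theta\to0$.

These targets also show, for every $m\ge1$, that the exponent in (9) is optimal. We have $\ell(I)=\Theta(\theta^4)$, while $|X(U')|=O(\|U'-I\|^2)$ forces every zero of $\ell$ to lie at distance $\Omega(\theta)$ from $I$.

### E.2 The starting points

Since $m^2<d_C$, we can choose orthonormal vectors $|st\rangle_C$, for $1\le s,t\le m$, orthogonal to $|0\rangle_C$. Define

$$p=\sum_{s,t}|0\rangle\langle st|_C\otimes|s\rangle\langle t|_E,\qquad u=e^{i\eta(p+p^\dagger)},\qquad V_\eta=e\otimes u+(I-e)\otimes I,$$

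with $\eta>0$ small. Since $\operatorname{Tr}_A(V_\eta PV_\eta^\dagger)=0$, we have $X(V_\eta)=0$.

Consider the curve $e^{itH}V_\eta$, and put $z_j=\langle0|_AH|j\rangle_A$ for $j\ge1$. Because $V_\eta eV_\eta^\dagger=e$ commutes with $f$,

$$\dot F=0,\qquad \ddot F=2\langle HeHf\rangle-2\langle H^2ef\rangle=\frac2n\sum_{j\ge1}\Big(\|\bar fz_jf\|_{\rm HS}^2-\|fz_j\bar f\|_{\rm HS}^2\Big). \tag{17}$$

Suppose that $\dot X=0$. Applying this condition to the traceless operator $|j\rangle\langle0|_A$ gives $\operatorname{Tr}_E[z_j,u^\dagger]=0$. Expanding $u$ and dividing by $\eta$, we find

$$\operatorname{Tr}_E[z_j,p+p^\dagger]=O(\eta\|H\|).$$

Multiplying on both sides by $\bar f$ gives

$$\operatorname{Tr}_E(\bar fz_jp)-\operatorname{Tr}_E(p^\dagger z_j\bar f)=O(\eta\|H\|).$$

For any $z$, write $z^{st}=\langle s|_Ez|t\rangle_E$. Then

$$\operatorname{Tr}_E(\bar fzp)=\sum_{s,t}\bar fz^{ts}|0\rangle\langle st|,\qquad \operatorname{Tr}_E(p^\dagger z\bar f)=\sum_{s,t}|st\rangle\langle0|z^{st}\bar f.$$

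These two operators have Hilbert–Schmidt norms $\|\bar fzf\|_{\rm HS}$ and $\|fz\bar f\|_{\rm HS}$, respectively. By (17), there is a constant $c_3$, independent of $\eta$, such that

$$\dot X=0\quad\Longrightarrow\quad|\ddot F|\le c_3\,\eta\,\|H\|^2. \tag{18}$$

### E.3 Failure of the distance bound

Suppose the theorem fails for some $\kappa$ and $\epsilon$. Fix $\eta$. By (16), $\ell(V_\eta)^{1/4}=O(\theta)$, uniformly in $\eta$. For all small $\theta>0$ there is then a Hermitian $H_\theta$ with

$$X(e^{i\theta H_\theta}V_\eta)=X(U_\theta),\qquad \|H_\theta\|\le\kappa',$$

where $\kappa'$ is independent of $\theta$ and $\eta$.

Let $H$ be a limit point of $H_\theta$ as $\theta\to0$. Comparing terms of order $\theta$ gives $\dot X=0$ in the direction $H$. The two unitaries have the same value of $F$, and $\dot F$ vanishes in every direction. Comparing terms of order $\theta^2$ therefore gives $\ddot F=-2q^{-2}$. This contradicts (18) when $\eta$ is small enough. ∎

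## F Proof of Theorem 3

### F.1 A family of six-qubit unitaries

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Consider the rotations

$$r(\xi,\tau)=(i\xi,\tau),\qquad \iota_j(\xi,\tau)=(-i^j\bar\xi,-\tau),\qquad j=0,1.$$

They generate a dihedral group of order eight, whose elements $g$ label a basis of $C$. Put $u_j=e^{i\pi j/4}$, and let $\Sigma_j$ be the plane spanned by $(u_j,0)$ and $(0,1)$. The half-turn $\iota_j$ acts as $-1$ on $\Sigma_j$ and fixes its normal.

For each $s\in\mathbb Z_8$, choose a type $j(s)\in\{0,1\}$ and a unit vector $\nu_s\in\Sigma_{j(s)}$. Write $|\nu\rangle_A$ for a qubit state with Bloch vector $\nu$. For $k\in\mathbb Z_4$, define

$$\begin{aligned}|r^k\nu_s\rangle_A|k,s\rangle_B&\longmapsto|r^k\rangle_C|s\rangle_D,\\ |{-r^k\nu_s}\rangle_A|k,s\rangle_B&\longmapsto|r^k\iota_{j(s)}\rangle_C|s+1\rangle_D.\end{aligned}\tag{19}$$

This maps one orthonormal basis onto another and so defines a unitary $U$.

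The two images in (19) have different labels on $D$, so tracing out $D$ removes their coherence. Also $-r^k\nu_s=r^k\iota_{j(s)}\nu_s$. With $\bar\nu=\frac18\sum_s\nu_s$, we obtain for all $y\in\mathbb R^3$

$$\tfrac18\operatorname{Tr}_D\big[U(y\cdot\sigma)U^\dagger\big]=\sum_g(y\cdot g\bar\nu)\,|g\rangle\langle g|.$$

Thus $X(U)=\Xi(\bar\nu)$, where the linear map $\Xi$ is defined by

$$\widehat{\Xi(y)}=\sum_g(gy\cdot\sigma)^T\otimes|g\rangle\langle g|.$$

This is well defined because $\sum_gg=0$. It satisfies $|\Xi(y)|=\|\widehat{\Xi(y)}\|=|y|$.

### F.2 The trap and the target

Let $v=(\zeta,h)$, where $\zeta=20+i$ and $h$ is a sufficiently large constant. Its projection onto $\Sigma_j$ is $(\alpha_ju_j,h)$, with $\alpha_0^2=400$ and $\alpha_1^2=441/2$.

For $U_0$, take four values of $s$ of each type, and let $\nu_s$ be the normalized projection of $v$ onto $\Sigma_{j(s)}$. The mean vector is

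$$\bar\nu_0=\Big(p_0u_0+p_1u_1,\ \sqrt{\tfrac14-p_0^2}+\sqrt{\tfrac14-p_1^2}\Big),\qquad p_j=\frac{\alpha_j}{2\sqrt{\alpha_j^2+h^2}}.$$

For the target, take five values of type $0$ and three of type $1$. Averages of two or more unit vectors in a plane fill its unit disc. The available mean vectors therefore form the set

$$\Omega=\Big\{(y_0u_0+y_1u_1,\tau):\ |y_0|\le\tfrac58,\ |y_1|\le\tfrac38,\ |\tau|\le\sqrt{\tfrac{25}{64}-y_0^2}+\sqrt{\tfrac9{64}-y_1^2}\Big\}.$$

At $(y_0,y_1)=(p_0,p_1)$, the upper limit for $\tau$ exceeds the height of $\bar\nu_0$ by

$$\frac{p_0^2}5-\frac{p_1^2}3+O(h^{-4})=\frac{13}{8h^2}+O(h^{-4}).$$

For large $h$, the point $\bar\nu_0$ is thus interior to $\Omega$. So is $\bar\nu_S=\bar\nu_0+\lambda v$ for some $\lambda>0$. Let $U_S$ be a unitary (19) with this mean vector. Since $\Omega$ lies in the unit ball, $\epsilon_S=|\bar\nu_S|<1$. Moreover, $\ell(U_0)=\lambda^2|v|^2>0$.

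For larger registers, add $N_A-1$ wires from $A$ to $D$ and $N_C-3$ wires from $B$ to $C$. Send all remaining wires from $B$ to $D$. This only pads $X(U_0)$ and $X_S$ with zeros. The rest of the proof covers every such size, with $\sigma$ and $|g\rangle$ referring to the original qubits.

Define

$$F(U)=\Xi(v)\cdot X(U)=\sum_g\big\langle U(gv\cdot\sigma)U^\dagger\,|g\rangle\langle g|\big\rangle.$$

Since $X_S=X(U_0)+\lambda\,\Xi(v)$, expanding (1) gives

$$\ell(U)\ge\ell(U_0)+2\lambda\,[F(U_0)-F(U)]. \tag{20}$$

The function $F$ is invariant under $U\mapsto WUW'$, where the unitary $W$ commutes with every $|g\rangle\langle g|$ and the unitary $W'$ acts trivially on the original data qubit. Let $\mathcal O$ be the orbit of $U_0$ under this compact group. We show that $U_0$ is critical for $F$, with a negative semidefinite Hessian whose kernel is the tangent space of $\mathcal O$.

### F.3 Computing the Hessian

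Let $\beta$ run over the product basis of all input qubits other than the original data qubit. Each $\beta$ determines a value of $k$ and a type $j$. Write its chord as

$$r^kv=c_\beta+a_\beta,\qquad r^k\iota_jv=c_\beta-a_\beta.$$

Here $a_\beta=r^k(\alpha_ju_j,h)$, and the midpoint $c_\beta$ is horizontal. There are eight distinct chords, and no two are parallel.

The projections $f_g=U_0^\dagger|g\rangle\langle g|U_0$ are block diagonal in $\beta$. In block $\beta$, only those for the two endpoints of the chord are nonzero, and they equal $\frac12(I\pm a_\beta\cdot\sigma/|a_\beta|)$. Therefore

$$K_0:=\sum_g(gv\cdot\sigma)f_g=\bigoplus_\beta\big(c_\beta\cdot\sigma+|a_\beta|I\big)$$

is Hermitian. Along $U_0e^{itH}$, it follows that

$$\dot F=0,\qquad \frac n2\ddot F=\sum_g\operatorname{Tr}\big[f_gH(gv\cdot\sigma)H\big]-\operatorname{Tr}(K_0H^2).$$

Write a $2\times2$ block of $H$ as $H_{\beta\beta'}=z_0I+z\cdot\sigma$, with $z\in\mathbb C^3$. By the Pauli multiplication rules, its contribution to the last expression is

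$$4i\,c_\beta\cdot(\bar z\times z)-4\,\frac{|a_\beta\times z|^2}{|a_\beta|}.$$

Put $a=a_\beta$, $a'=a_{\beta'}$ and $b=c_\beta-c_{\beta'}$. For $\beta\ne\beta'$, the block and its adjoint together contribute $-4\mathcal Q(z)$, where

$$\mathcal Q(z)=\frac{|a\times z|^2}{|a|}+\frac{|a'\times z|^2}{|a'|}-i\,b\cdot(\bar z\times z).$$

A diagonal block contributes $-2\mathcal Q(z)$, with $z$ real. The Hessian is thus a direct sum over pairs of blocks. The directions $z_0$ are tangent to $\mathcal O$.

Let $S$ be the real symmetric matrix of the first two terms of $\mathcal Q$. For distinct chords, $S$ is positive definite and

$$\det S=\frac{(|a|+|a'|)\,|a\times a'|^2}{|a||a'|}.$$

After the substitution $z=S^{-1/2}y$, the form $\mathcal Q$ has eigenvalues $1$ and $1\pm\omega$, where

$$\omega^2=\frac{b^TSb}{\det S}=\frac{|a'|\,|b\times a|^2+|a|\,|b\times a'|^2}{(|a|+|a'|)\,|a\times a'|^2}. \tag{21}$$

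There are three cases.

*Equal chords.* Here $b=0$ and $a=a'$, so $\mathcal Q\ge0$, with equality only for $z$ proportional to $a$. The corresponding $H$ commutes with every $f_g$ and is tangent to $\mathcal O$.

*One common endpoint.* Here $b=\pm(a-a')$, so $\omega=1$. Thus $\mathcal Q\ge0$, with a kernel of complex dimension one. Each of the two blocks contains a unit vector in the range of the common projection $f_g$. Coupling these two vectors gives an $H$ that commutes with all the projections. Its block has rank one, so $z\ne0$. This direction is tangent to $\mathcal O$ and spans the kernel.

*Disjoint chords.* As $h\to\infty$, the horizontal vectors $b$ and $a-a'$ stay fixed, and (21) gives $\omega\to|b|/|a-a'|$. The horizontal parts of $a_\beta+c_\beta$ and $a_\beta-c_\beta$ are $i^k\zeta$ and $i^{k+j}\bar\zeta$. Hence

$$|a-a'|^2-|b|^2=\operatorname{Re}\Big[\zeta^2\,(i^k-i^{k'})\big(i^{-k-j}-i^{-k'-j'}\big)\Big]. \tag{22}$$

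If $j=j'$, the factor multiplying $\zeta^2$ is a positive multiple of $1$ or $-i$. Otherwise we may take $j=1$ and $j'=0$. Disjointness then means $k-k'\in\{1,2\}$ modulo $4$, and the factor is $2(1-i)$. Since $\zeta^2=399+40i$, expression (22) is positive in all cases.

There are finitely many pairs of chords, independently of $N$. One sufficiently large $h$ therefore gives $\omega<1$ for every disjoint pair at every width. For these pairs $\mathcal Q$ is positive definite.

This proves the claim about the Hessian. By invariance it holds at every point of the compact manifold $\mathcal O$. Taylor's theorem in the normal directions gives a closed tubular neighborhood of $\mathcal O$ on which $F\le F(U_0)$, with equality only on $\mathcal O$. By (20), $\ell\ge\ell(U_0)$ throughout this neighborhood, and $\ell>\ell(U_0)$ on its boundary. Any path from $U_0$ to a smaller error must cross that boundary. ∎
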